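\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\htwo}{\mathcal{H}_2}
\newcommand{\nm}[1]{\lVert #1\rVert_{s_0}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
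\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A random walk framework for nearly optimal tangential interpolation
of port-Hamiltonian descriptor systems in scattering form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized rule for choosing shifts and tangential directions in
structure-preserving model order reduction of regular port-Hamiltonian
descriptor systems (pH-DAEs), and compare its result with the globally best
unstructured model. Errors refer to the scattering matrix, extended by the
outputs at the resistive ports, in an $\htwo$ norm with a first-order low-pass
weight. Suppose that a system with $m$ ports lies within $\delta\le1$ of some
stable model of order $r$. Then, in exact arithmetic,
$m+O(r\log^2(2rm/\delta))$ shifted linear solves yield an interpolating pH-DAE
of order $O(r\log(2m/\delta))$ with root-mean-square error at most $3\delta$,
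together with a rigorous a posteriori bound. The constants do not depend on the
dimension, index, spectrum or damping of the system. No staircase form and no
large Lyapunov or Riccati solution is needed. With more oversampling, the same
data reduce global optimization at order $r$, up to an arbitrarily small
fraction of $\delta$ in expectation, to a problem whose size is independent of
the original dimension. The shifts are found by a random walk that is steered
by the Hamiltonian.
\end{abstract}

\section{Introduction}\label{sec:intro}

Port-Hamiltonian (pH) models describe a physical system by the energy that it
stores, dissipates and exchanges with its surroundings. They remain passive
when they are coupled, and network constraints turn them into
differential-algebraic systems (pH-DAEs) \cite{BMXZ,MU}.

Models of this kind are often too large for repeated simulation.
Structure-preserving model order reduction (MOR) replaces them by small pH
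systems that can be put back into the network. For large sparse models, the
cost of MOR is dominated by shifted linear solves. One would therefore like a
reduced-order model (ROM) that is almost as accurate as the best model of order
$r$, at the price of not many more than $r$ solves.

Tangential interpolation is the natural candidate. It was developed for pH
systems in \cite{GPBS} and for classes of pH-DAEs in \cite{BGM}. Moser and
Lohmann \cite{ML} used the Rosenbrock system matrix to cover all pH-DAEs in
staircase form. The accuracy of these methods depends on the shifts and
directions. In \cite[Section~4]{ML}, these come from the fixed-point iteration
IRKA-PH, which enforces some of the first-order $\htwo$ optimality conditions,
or from the adaptive rule of \cite{DSZ}. In the experiments of \cite{ML}, the
adaptive rule is about as accurate as IRKA-PH and needs far fewer solves.
Neither rule comes with a comparison to the global optimum. This leads to our
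question: can a pH-DAE be reduced with nearly globally optimal accuracy by a
nearly linear number of solves, without any knowledge of its spectrum?

The obstacle is a narrow resonance, which is hard to detect from samples of the
transfer function taken elsewhere. Our starting point is that a pH model
provides more than such samples. Each solve also reveals the energy of the
computed state, and this energy accounts for all dynamics that have not yet
been resolved. We turn the energy balance into the transition probabilities of
a random walk, which runs towards these dynamics and stops at a useful shift.

We measure errors for the extended scattering matrix $T$, which describes the
response at the external and the resistive ports, in a low-pass weighted
$\htwo$ norm. Let the system have $m$ ports, and let $T$ be within $\delta\le1$
of a stable model of order $r$. In exact arithmetic, the resulting framework
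\begin{itemize}
\item[(i)] applies to every regular, linear, time-invariant pH-DAE and works
with its original matrices, without a staircase form,
\item[(ii)] returns an interpolating pH-DAE with an error bound that holds for
every outcome of the random choices,
\item[(iii)] attains root-mean-square error $3\delta$ with order
$O(r\log(2m/\delta))$ after $m+O(r\log^2(2rm/\delta))$ solves, with absolute
constants (Theorem~\ref{thm:main}), and
\item[(iv)] reduces the search for the globally best model of order $r$, up to
a prescribed fraction of $\delta$ in expectation, to a nonconvex problem whose
size is independent of the state dimension (Theorem~\ref{thm:order}).
\end{itemize}

Section~\ref{sec:prelim} introduces the error measure and a Cayley transform of
the Rosenbrock matrix. Section~\ref{sec:approach} contains the method and its
analysis. Section~\ref{sec:ext} treats a prescribed order, the error at the
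external ports alone, and a lower bound for methods that see only the transfer
function. Section~\ref{sec:concl} summarizes the results and their limits.

\section{Preliminaries}\label{sec:prelim}

Throughout, the full-order model is
\[
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\]
with real matrices, $n$ states, $m$ inputs and $m$ outputs. The pencil $sE-A$
is regular, and $H(s)=C(sE-A)^{-1}B+D$ may be improper. For constant matrices,
$\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_p$ is the Schatten $p$-norm.
We write $t_+=\max(t,0)$.

\subsection{The Rosenbrock system matrix}

\begin{definition}[\cite{BMXZ,ML}]\label{def:ph}
The system is a \emph{pH-DAE} if its Rosenbrock matrix has the form
\[
\cP(s):=\mat{sE-A&-B\\C&D}=s\cE+\Gamma+W,\qquad \cE=\diag(E,0),
\]
with $E=E^\T\ge0$, $\Gamma=-\Gamma^\T$ and $W=W^\T\ge0$. Its Hamiltonian is
$\frac12x^\T Ex$, and we call the rank of $E$ its \emph{order}.
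\end{definition}

Terminating every port with a unit resistor gives the matrix
\[
\cQ(s):=\cP(s)+\cI\cI^\T,\qquad \cI:=\mat{0\\I_m}.
\]
It is invertible for $\re s>0$. Indeed, if $\cQ(s)p=0$, then
$\re p^*\cQ(s)p=0$ shows that $\cE p$, $Wp$ and $\cI^\T p$ vanish. Hence
$p=(x,0)$ with $Ex=Ax=0$, and regularity gives $p=0$. The same argument applies
to $sE-A$, and a Schur complement gives $\cI^\T\cQ^{-1}\cI=(I+H)^{-1}$. By a
\emph{solve} we mean the solution of a linear system with matrix $\cQ(s)$ or
$\cQ(s)^*$, where $\re s>0$, and a single right-hand side.

\subsection{Model reduction in scattering form}

The \emph{extended scattering matrix} is
\[
T(s):=\mat{S(s)\\ 2W^{1/2}\cQ(s)^{-1}\cI},\qquad
S:=2\cI^\T\cQ^{-1}\cI-I=(I-H)(I+H)^{-1}.
\]
It maps the incident wave $(u+y)/2$ to the reflected wave $(u-y)/2$ and to the
vector $W^{1/2}(x,u)$, whose squared length is the dissipated power. By
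Lemma~\ref{lem:cayley} below, $T$ is proper and stable, even if $H$ is improper
or has imaginary poles.

Fix any corner frequency $s_0>0$ and put
\[
\nm{F}^2:=\frac1\pi\int_\R\|F(i\omega)\|^2\,\frac{s_0\,d\omega}{s_0^2+\omega^2}.
\]
For stable, strictly proper $F$, the quantity $(s_0/2)^{1/2}\nm F$ tends to the
usual $\htwo$ norm as $s_0\to\infty$. Our benchmark is
\[
e_r(T):=\inf\bigl\{\nm{T-\widetilde T}:\ \widetilde T\text{ proper, stable and
of McMillan degree at most }r\bigr\}.
\]
The competitors need not be real, passive or interpolatory.

From now on we use the variable $\zeta$ given by $s=s_0(1-\zeta)/(1+\zeta)$.
Then $\nm\cdot$ is the norm of the Hardy space $\htwo$ of the unit disc, with
inner product $\langle\cdot,\cdot\rangle$. A square matrix is called
\emph{stable} if its spectral radius is less than one. Let $\cR_r$ be the set
of functions $C'(I-\zeta A')^{-1}B'$ with complex coefficients and stable $A'$
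of size at most $r$. The competitors above are exactly the functions
$\widetilde T_0+\zeta F$ with constant $\widetilde T_0$ and $F\in\cR_r$.

\subsection{The Cayley transform}

The correspondence between passive systems and contractions is classical; see
\cite{Staffans}. We need a version for Rosenbrock matrices. Put
\[
\cF:=\mat{(s_0E)^{1/2}&0},\qquad \cL:=\mat{\cI^\T\\W^{1/2}},\qquad
\cQ_0:=\cQ(s_0),\qquad T_0:=T(s_0),
\]
\[
K:=2\cF\cQ_0^{-1}\cF^\T-I,\qquad Z_0:=2\cF\cQ_0^{-1}\cI,\qquad
L:=2\cL\cQ_0^{-1}\cF^\T .
\]
Let $\cX\subset\C^n$ be spanned by the columns of all $K^aZ_0$, $a\ge0$. The
first $m$ rows of $L$ and $T_0$ are denoted by $L_1$ and $S_0$. Note that
$I+S_0=2(I+H(s_0))^{-1}$ is invertible.

\begin{lemma}\label{lem:cayley}
For every pH-DAE and $|\zeta|<1$, the following hold.
\begin{itemize}
\item[(i)] The matrix $\mat{K&Z_0\\L&T_0}$ has orthonormal columns.
\item[(ii)] $T=T_0+\zeta L(I-\zeta K)^{-1}Z_0$.
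\item[(iii)] One solve gives $x=(I-\zeta K)^{-1}z$, $Kx$ and $Lx$ for a vector
$z$. One solve gives $(I-\zeta K)^{-*}L^\T y$ for a vector $y$.
\item[(iv)] The restriction of $K$ to $\cX$ is stable.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $M=\mat{\cF\\\cL}$ satisfies $2M^\T M=\cQ_0+\cQ_0^\T$. Multiplying
out shows that $2M\cQ_0^{-1}M^\T-I$ is orthogonal. Its first $n+m$ columns form
the matrix in (i).

Next, $\cQ(s)=\cQ_0-\frac{2\zeta}{1+\zeta}\cF^\T\cF$ gives
$\cQ(s)\cQ_0^{-1}\cF^\T=\cF^\T(I-\zeta K)/(1+\zeta)$, that is,
\[
\cQ(s)^{-1}\cF^\T=(1+\zeta)\,\cQ_0^{-1}\cF^\T(I-\zeta K)^{-1}.
\]
Inserting this into
$\cQ(s)^{-1}-\cQ_0^{-1}=\frac{2\zeta}{1+\zeta}\cQ(s)^{-1}\cF^\T\cF\cQ_0^{-1}$
proves (ii). For $p=\frac2{1+\zeta}\cQ(s)^{-1}\cF^\T z$, it also gives
$Lx=\cL p$ and $(K+I)x=\cF p$, hence $(1+\zeta)x=z+\zeta\cF p$. These formulas
and the adjoint of the first one prove (iii).

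Finally, let $Kx=\lambda x$ with $|\lambda|=1$. By (i), $Lx=0$,
$K^\T x=\bar\lambda x$ and $Z_0^\T x=0$. Thus $x\perp\cX$, which proves (iv).
\end{proof}

No square root has to be computed. All state and output vectors below have the
form $\cF p$ or $\cL p$. One stores $p$ and uses only $\cF^\T\cF=s_0\cE$ and
$\cL^\T\cL=W+\cI\cI^\T$. The inverse transform is needed only for small
matrices.

\begin{lemma}\label{lem:back}
Let $U=\mat{K'&Z'\\L'&S'}\in\R^{(k+m)\times(k+m)}$ be a contraction with $I+S'$
invertible. Let the columns of $Y$ be an orthonormal basis of $\ker(I+U)$, and
put $\Omega=(I-U)(I+U)^\dagger$, where $\dagger$ denotes the pseudoinverse.
Then
\[
s\,\diag(0,\,I_k/s_0,\,0_m)+\mat{0&Y^\T\\-Y&\Omega}
\]
is the Rosenbrock matrix of a regular pH-DAE of order $k$. Its matrix
$\mat{K&Z_0\\L_1&S_0}$ equals $\diag(-I,U)$, so that its scattering matrix is
$S'+\zeta L'(I-\zeta K')^{-1}Z'$.
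\end{lemma}

\begin{proof}
Since $U$ is a contraction, $\ker(I+U)$ reduces $U$, and $\Omega$ vanishes on
it. For $f\perp\ker(I+U)$ and $p=(I+U)f$, we have
$p^\T\Omega p=\|f\|^2-\|Uf\|^2\ge0$. This gives the structure in
Definition~\ref{def:ph}. Here $\cQ_0=\mat{0&Y^\T\\-Y&I+\Omega}$, and the system
$\cQ_0(\nu,p)=(0,f)$ has the unique solution $p=(I+U)f/2$, $\nu=-Y^\T f$. This
proves the formula for the Cayley transform.

It remains to check regularity. If $(s_0E-A)x=0$, then $\cQ_0(x,0)=\cI y$ for
some $y$. The last block of the solution formula gives $(I+S')y=0$. Hence $y=0$
and $x=0$.
\end{proof}

For a matrix or vector $Z$ with columns in $\cX$, we write
\[
X_Z(\zeta):=(I-\zeta K)^{-1}Z,\qquad G_Z:=LX_Z,\qquad w(\zeta):=1-|\zeta|^2 .
\]
Since $L^\T L=I-K^\T K$ and $K^aZ\to0$, we have
\begin{equation}\label{eq:energy}
\nm{G_Z}=\|Z\|.
\end{equation}
Moreover, $\|Z_0\|^2\le m$ and $e_r(T)=\dist(G_{Z_0},\cR_r)$. The matrix
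$K_\zeta:=(K-\bar\zeta I)(I-\zeta K)^{-1}$ is a contraction, because the
substitution $z=(I-\zeta K)x$ gives
\begin{equation}\label{eq:defect}
\|z\|^2-\|K_\zeta z\|^2=w(\zeta)\,\|L(I-\zeta K)^{-1}z\|^2 .
\end{equation}

\section{Our approach}\label{sec:approach}

The construction has three steps. First, we describe the error of a
structure-preserving interpolant by a residual matrix $Z$. Second, we select
the next shift and direction by a random walk and bound the expected decrease
of $\|Z\|^2$ from below. Third, we compare this decrease with what an arbitrary
model of order $r$ could achieve.

\subsection{Residual decomposition and tangential interpolation}

The following factorization is known. It underlies the ADI iteration and
cumulative reduction \cite{PJWL,WP}, and also adaptive Fourier decomposition
\cite{ACQS,QW}.

\begin{lemma}\label{lem:defl}
Let $\mat{\tilde A&\tilde B\\\tilde C&\tilde D}$ be unitary, with $\tilde A$
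stable and $\tilde D\in\C^{m\times m}$. Let
$\beta=\tilde D+\zeta\tilde C(I-\zeta\tilde A)^{-1}\tilde B$, which is unitary
on the unit circle, and let $\cT$ be the adjoint of the isometry
$G\mapsto G\beta$ of $\htwo$. For $Z\in\C^{n\times m}$ with columns in $\cX$,
define $\tilde V$ and $Z'$ by
\begin{equation}\label{eq:stein}
\tilde V=K\tilde V\tilde A^*+Z\tilde B^*,\qquad
Z'=K\tilde V\tilde C^*+Z\tilde D^* .
\end{equation}
Then their columns lie in $\cX$, and
\begin{equation}\label{eq:defl}
X_Z=\tilde V(I-\zeta\tilde A)^{-1}\tilde B+X_{Z'}\beta .
\end{equation}
The contraction $\cT$ annihilates every function
$C'(I-\zeta\tilde A)^{-1}\tilde B$, maps $C'X_Z$ to $C'X_{Z'}$ for every
constant $C'$, and maps $\cR_r$ into $\cR_r$.
\end{lemma}

\begin{proof}
We have $\tilde V=\sum_aK^aZ\tilde B^*(\tilde A^*)^a$, so all columns lie in
$\cX$. By unitarity, \eqref{eq:stein} is equivalent to
$K\tilde V=\tilde V\tilde A+Z'\tilde C$ and $Z=\tilde V\tilde B+Z'\tilde D$.
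Hence $(I-\zeta K)\tilde V(I-\zeta\tilde A)^{-1}\tilde B=Z-Z'\beta$, which is
\eqref{eq:defl}. The relations $\tilde B\tilde D^*=-\tilde A\tilde C^*$ and
$\tilde B\tilde B^*=I-\tilde A\tilde A^*$ give
\[
(I-\zeta\tilde A)^{-1}\tilde B\,\beta(\zeta)^*
=\bar\zeta\,(I-\bar\zeta\tilde A^*)^{-1}\tilde C^*\qquad(|\zeta|=1).
\]
The right-hand side contains only negative powers of $\zeta$. This proves the
first claim about $\cT$, and the second follows from \eqref{eq:defl}. The same
computation applies with any stable matrix in place of $K$, which proves the
third.
\end{proof}

An \emph{elementary step} with a point $|\lambda|<1$ and a unit vector
$d\in\C^m$ is the case $\tilde A=\bar\lambda$,
$\tilde B^*=\tilde C=w(\lambda)^{1/2}d$ and $\tilde D=I-(1+\lambda)dd^*$. It
costs one solve, for $v=X_Z(\lambda)d$, and gives $\tilde V=w(\lambda)^{1/2}v$.
Since $(K-\bar\lambda I)v=K_\lambda Zd$, equations \eqref{eq:stein} and
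\eqref{eq:defect} yield
\begin{equation}\label{eq:step}
Z'=Z(I-dd^*)+K_\lambda Zdd^*,\qquad
\|Z\|^2-\|Z'\|^2=w(\lambda)\|G_Z(\lambda)d\|^2 .
\end{equation}
We call $Z$ a \emph{residual} if it arises from $Z_0$ by elementary steps. After
$k$ steps with data $\lambda_i,d_i,v_i,\beta_i$, we have
\begin{equation}\label{eq:cum}
X_{Z_0}=\xi+X_Z\beta,\qquad \beta=\beta_k\cdots\beta_1,\qquad
\xi=\sum_{i=1}^k\frac{w(\lambda_i)}{1-\bar\lambda_i\zeta}\,
v_id_i^*\beta_{i-1}\cdots\beta_1 .
\end{equation}
Every residual satisfies
\begin{equation}\label{eq:inv}
\dist(G_Z,\cR_r)\le e_r(T),\qquad
w(\zeta)\|X_Z(\zeta)\|^2\le m\quad(|\zeta|<1).
\end{equation}
The first bound follows from Lemma~\ref{lem:defl}. For the second, note that
$KK^\T+Z_0Z_0^\T\le I$, so that $[Z_0,KZ_0,K^2Z_0,\dots]$ is a contraction.
This proves the bound for $Z_0$. An elementary step does not increase
$\|X_Z(\zeta)\|$, since $K_\lambda$ is a contraction that commutes with $K$.

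For a real matrix $V$ with orthonormal columns, define
\begin{equation}\label{eq:rom}
T_V:=T_0+\zeta LV(I-\zeta V^\T KV)^{-1}V^\T Z_0,\qquad
U_V:=\mat{V^\T KV&V^\T Z_0\\L_1V&S_0}.
\end{equation}
The matrix $U_V$ is a contraction. Our ROM is the pH-DAE that
Lemma~\ref{lem:back} assigns to it, with transfer function $H_V$. Its
scattering matrix $S_V$ consists of the first $m$ rows of $T_V$. The other rows
reconstruct the resistive outputs of the original model.

\begin{lemma}\label{lem:rom}
Suppose that $X_{Z_0}=\xi+X_Z\beta$ as in \eqref{eq:defl} or \eqref{eq:cum},
and that the columns of $\xi(\zeta)$ lie in the complex range of $V$ for all
$\zeta$. Then
\[
\nm{S-S_V}\le\nm{T-T_V}\le2\|Z\| .
\]
Moreover, $T_Vb=Tb$ at $\zeta=\lambda$ whenever $|\lambda|<1$ and
$\lambda\beta(\lambda)b=0$.
\end{lemma}

\begin{proof}
Multiply $(I-\zeta K)\xi=Z_0-Z\beta$ by $V^\T$ and use $\xi=VV^\T\xi$. With
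$K_V=V^\T KV$, this gives
$V(I-\zeta K_V)^{-1}V^\T Z_0=\xi+V(I-\zeta K_V)^{-1}V^\T Z\beta$. Therefore
\[
T-T_V=\zeta\,\bigl[G_Z-LV(I-\zeta K_V)^{-1}V^\T Z\bigr]\,\beta,
\]
which proves the interpolation property. The first term in the bracket has norm
$\|Z\|$. Since $(LV)^\T LV\le I-K_V^\T K_V$, a telescoping sum bounds the norm
of the second term by $\|V^\T Z\|\le\|Z\|$.
\end{proof}

In particular, $H_V$ matches $H$ at $s_0$. It also interpolates $H$ at the
shifts $\sigma_i=s_0(1-\lambda_i)/(1+\lambda_i)$ in the directions
$(I+S(\sigma_i))b$ with $b\in\ker\beta(\lambda_i)$.

\subsection{Selection of the interpolation data}

By \eqref{eq:step}, we should look for a point where
$w(\lambda)\|G_Z(\lambda)d\|^2$ is large. A \emph{proposal} from $\zeta$ is the
random point
\[
\zeta'=\frac{\zeta+\eta}{1+\bar\zeta\eta},\qquad
\eta\text{ uniformly distributed on }\{|\eta|=\tfrac12\}.
\]
Direct computation gives
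\begin{equation}\label{eq:geom}
\frac{w(\zeta')}{w(\zeta)}=\frac{3}{4|1+\bar\zeta\eta|^2}\in[\tfrac13,3],\qquad
\zeta'-\zeta=\frac{\eta\,w(\zeta)}{1+\bar\zeta\eta},\qquad
|\zeta'-\zeta|^2=\frac{w(\zeta)w(\zeta')}3 .
\end{equation}
The next identity is the energy balance on which the method rests.

\begin{lemma}\label{lem:balance}
Let $z\in\cX$, $h(\zeta):=w(\zeta)\|X_z(\zeta)\|^2$ and
$y:=\zeta'G_z(\zeta')-\zeta G_z(\zeta)$. Then
\[
h(\zeta')+\|y\|^2\le3h(\zeta),\qquad
\Ex_\eta\bigl[h(\zeta')+\|y\|^2\bigr]=h(\zeta).
\]
\end{lemma}

\begin{proof}
Put $x=X_z(\zeta)$ and $p=(I-\eta K_\zeta)^{-1}x$. From
$(1+\bar\zeta\eta)(I-\zeta'K)=(I-\zeta K)(I-\eta K_\zeta)$ we get
$X_z(\zeta')=(1+\bar\zeta\eta)p$. Hence $h(\zeta')=\frac34w(\zeta)\|p\|^2$, and
the resolvent identity gives
\[
y=(\zeta'-\zeta)L(I-\zeta K)^{-1}X_z(\zeta')
=\eta\,w(\zeta)L(I-\zeta K)^{-1}p .
\]
By \eqref{eq:defect},
\[
h(\zeta')+\|y\|^2=w(\zeta)\bigl(\|p\|^2-\|\eta K_\zeta p\|^2\bigr).
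\]
With $a=\|p\|$ and $b=\|\eta K_\zeta p\|\le a/2$, we have
$a^2-b^2\le3(a-b)^2\le3\|x\|^2$. This proves the inequality. The series
$p=\sum_{k\ge0}\eta^kK_\zeta^kx$ and $\eta K_\zeta p$ differ only in the
constant term $x$. By Parseval's identity, $\Ex_\eta(a^2-b^2)=\|x\|^2$.
\end{proof}

Thus the probabilities in Algorithm~\ref{alg:walk} are admissible, and each
trial stays in place with probability exactly $2/3$. The algorithm needs at
most $\ell+2$ solves.

\begin{algorithm}[ht]
\caption{Random walk for one shift and direction}\label{alg:walk}
\DontPrintSemicolon
\KwIn{Residual $Z\neq0$; number of trials $\ell$. Write
$\Phi(\zeta)=\zeta G_Z(\zeta)$.}
\KwOut{A pair $(\lambda,d)$, or nothing.}
Draw a column $z$ of $Z$ with probability $\|z\|^2/\|Z\|^2$. Set
$\zeta\gets0$.\;
\For{$k=1,\dots,\ell$}{
Draw a proposal $\zeta'$ and compute $h(\zeta')$ and $y$ as in
Lemma~\ref{lem:balance}.\;
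Choose \emph{move} with probability $h(\zeta')/(3h(\zeta))$, \emph{stop} with
probability $\|y\|^2/(3h(\zeta))$, and \emph{stay} otherwise.\;
\lIf{move}{$\zeta\gets\zeta'$}
\If{stop}{
Choose $\lambda\in\{\zeta,\zeta'\}$ with the larger value of
$\|\Phi(\lambda)^*y\|$.\;
\Return{$\lambda$ and $d=\Phi(\lambda)^*y/\|\Phi(\lambda)^*y\|$}\;}
}
\end{algorithm}

For the analysis we use a \emph{reference walk} $(\zeta_k)$ that does not
depend on the system. It starts at $\zeta_0=0$. In each step it passes to a
proposal with probability $1/3$ and pauses otherwise. Write $w_k=w(\zeta_k)$
and $\nabla_k\Phi=\Phi(\zeta_{k+1})-\Phi(\zeta_k)$. The nonconstant Taylor
coefficients of $(1+t)^{-1/2}$ have modulus at most $1/2$. By Parseval's
identity, $\Ex_\eta|1+\bar\zeta\eta|^{-1}\le13/12$, and so
\begin{equation}\label{eq:drift}
\Ex_\eta\,w(\zeta')^{1/2}\le0.94\,w(\zeta)^{1/2},\qquad
\Ex w_k\le\Ex w_k^{1/2}\le0.98^k .
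\end{equation}

\begin{lemma}\label{lem:gain}
Let $Z\ne0$ be a residual. Let $g$ be the expected decrease of $\|Z\|^2$ in the
elementary step chosen by Algorithm~\ref{alg:walk}, where the decrease is zero
if nothing is returned. Then
\[
\Sigma(Z):=\sum_{k\ge0}\Ex\bigl[w_k\|\nabla_k\Phi\|_4^4\bigr]
\le12\|Z\|^2g+450\,m^2\exp(-\ell/50).
\]
\end{lemma}

\begin{proof}
Let $h_j$ be the function $h$ for the $j$th column, and let $\nu_k$ be the law
of $\zeta_k$. The probability that column $j$ is drawn and that after $k$
trials the algorithm is still running, at a point in $d\zeta$, is
\[
\|Z\|^{-2}h_j(\zeta)\,\nu_k(d\zeta).
\]
For $k=0$, this is the rule for drawing the column. It follows for all $k$ by
induction, because staying has probability $2/3$ and a move multiplies the
weight by $h_j(\zeta')/(3h_j(\zeta))$. Let $y_j$ be the $j$th column of
$\nabla_k\Phi$. Then the event of stopping in trial $k+1$ with column $j$ and
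pair $(\zeta,\zeta')$ has density $\|y_j\|^2/\|Z\|^2$ with respect to the law
of $(\zeta_k,\zeta_{k+1})$.

On this event, $y_j\neq0$ and
$\|\Phi(\lambda)^*y_j\|\ge\frac12\|(\nabla_k\Phi)^*y_j\|>0$. By
\eqref{eq:step} and \eqref{eq:geom}, the decrease is at least
\[
w(\lambda)\|\Phi(\lambda)d\|^2
\ge w(\lambda)\frac{\|\Phi(\lambda)^*y_j\|^2}{\|y_j\|^2}
\ge\frac{w_k}{12}\,\frac{\|(\nabla_k\Phi)^*y_j\|^2}{\|y_j\|^2}.
\]
Since $\sum_j\|(\nabla_k\Phi)^*y_j\|^2=\|\nabla_k\Phi\|_4^4$, the terms of
$\Sigma(Z)$ with $k<\ell$ sum to at most $12\|Z\|^2g$. Lemma~\ref{lem:balance}
and \eqref{eq:inv} give $\|\nabla_k\Phi\|_4^2\le\|\nabla_k\Phi\|^2\le3m$. By
\eqref{eq:drift}, the other terms sum to at most
$9m^2\cdot50\cdot0.98^\ell$.
\end{proof}

\subsection{Comparison with the best model of order $r$}

The part of the residual energy that a model of order $r$ can remove is
\begin{equation}\label{eq:Delta}
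\Delta_r(Z):=\|Z\|^2-\dist(G_Z,\cR_r)^2
=\sup_{0\ne F\in\cR_r}\frac{|\langle F,G_Z\rangle|^2}{\nm F^2}.
\end{equation}
The two expressions agree by \eqref{eq:energy}, since $\cR_r$ is closed under
scalar multiplication. We now bound $\Delta_r(Z)$ by $\Sigma(Z)$. The tool is a
matrix-valued analogue, along the reference walk, of Pekarskii's inequality for
rational functions \cite{Pek}. Its proof uses weighted Hankel matrices, as in
\cite[Chapter~6]{Peller}. The constant is independent of the poles and of the
numbers of rows and columns.

\begin{lemma}\label{lem:bern}
For $F\in\cR_r$ and $\Psi=\zeta F$,
\[
\sum_{k\ge0}\Ex\bigl[w_k^{-1/2}\|\nabla_k\Psi\|_1\bigr]\le23\sqrt r\,\nm F .
\]
\end{lemma}

\begin{proof}
Pauses contribute nothing, so in this proof we delete them from the walk. Let
$0<t\le1$. Apply the first bound in \eqref{eq:drift} from the first time at
which $w_k\le t$. The strong Markov property gives
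\[
\sum_k\Ex\bigl[w_k^{1/2}\mathbf 1_{\{w_k\le t\}}\bigr]\le\tfrac{50}3\,t^{1/2}.
\]
For an integer $a\ge1$, integrate against the probability density
$a(1-t)^{a-1}$ on $[0,1]$, whose mean is $1/(a+1)$. Jensen's inequality yields
\begin{equation}\label{eq:moments}
\sum_k\Ex\bigl[w_k^{1/2}|\zeta_k|^{2a}\bigr]\le\tfrac{50}3\,(a+1)^{-1/2}.
\end{equation}
The choice $t=1$ gives the same bound for $a=0$.

Write $F=\sum_af_a\zeta^a$. The block matrix
$\bigl((a+1)^{-1/4}f_{a+b}(b+1)^{-1/4}\bigr)_{a,b\ge0}$ has rank at most $r$.
Its squared Hilbert--Schmidt norm is at most $\pi\nm F^2$, because convexity
gives
\[
\sum_{a=1}^{c-1}\bigl(a(c-a)\bigr)^{-1/2}
\le\int_0^c\bigl(t(c-t)\bigr)^{-1/2}dt=\pi\qquad(c\ge2).
\]
Its singular values $\tau_i$ therefore satisfy
$\sum_i\tau_i\le\sqrt{\pi r}\,\nm F$. Its singular value decomposition gives
\[
\Psi(\zeta')-\Psi(\zeta)=(\zeta'-\zeta)\sum_{a,b}\zeta'^af_{a+b}\zeta^b
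=(\zeta'-\zeta)\sum_i\tau_i\,p_i(\zeta')q_i(\zeta)^\T .
\]
Here each vector function $p_i$, $q_i$ has the form
$\sum_a(a+1)^{1/4}c_a\zeta^a$ with $\sum_a\|c_a\|^2=1$. The law of $\zeta_k$ is
rotation invariant, so \eqref{eq:moments} implies
$\sum_k\Ex[w_k^{1/2}\|p_i(\zeta_k)\|^2]\le50/3$, and likewise for $q_i$. By
\eqref{eq:geom},
\[
w_k^{-1/2}|\zeta_{k+1}-\zeta_k|\le3^{-1/4}(w_kw_{k+1})^{1/4}.
\]
The Cauchy--Schwarz inequality now bounds the sum in the lemma by
$3^{-1/4}\cdot\frac{50}3\sum_i\tau_i\le23\sqrt r\,\nm F$.
\end{proof}

\begin{lemma}\label{lem:compare}
Every residual satisfies $\Delta_r(Z)^2\le529\,r\,\Sigma(Z)$.
\end{lemma}

\begin{proof}
Let $F\in\cR_r$, $\Psi=\zeta F$ and $\Phi=\zeta G_Z$. Both functions are
analytic near the closed disc. By the mean value property, $\Phi(\zeta_k)$ and
$\Psi(\zeta_k)$ are bounded martingales that start at zero. By rotation
invariance and \eqref{eq:drift}, the law of $\zeta_k$ converges to the uniform
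law on the unit circle. Orthogonality of martingale increments gives
\[
\langle F,G_Z\rangle=\sum_k\Ex\tr\bigl((\nabla_k\Phi)^*\nabla_k\Psi\bigr),
\qquad \nm F^2=\sum_k\Ex\|\nabla_k\Psi\|^2 .
\]
H\"older's inequality for Schatten norms and
$\|\cdot\|_{4/3}^2\le\|\cdot\|_1\|\cdot\|_2$ bound the modulus of the trace by
\[
\bigl(w_k\|\nabla_k\Phi\|_4^4\bigr)^{1/4}
\bigl(w_k^{-1/2}\|\nabla_k\Psi\|_1\bigr)^{1/2}
\bigl(\|\nabla_k\Psi\|^2\bigr)^{1/4}.
\]
Apply H\"older's inequality to $\sum_k\Ex$ and use Lemma~\ref{lem:bern}. We
obtain $|\langle F,G_Z\rangle|\le\Sigma(Z)^{1/4}(23\sqrt r)^{1/2}\nm F$, and
\eqref{eq:Delta} completes the proof.
\end{proof}

Algorithm~\ref{alg:main} collects the steps of the method.

\begin{algorithm}[ht]
\caption{Randomized tangential interpolation of pH-DAEs}\label{alg:main}
\DontPrintSemicolon
\KwIn{Regular pH-DAE; corner frequency $s_0$; integers $N$ and $\ell$.}
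\KwOut{Reduced pH-DAE and the error bound $2\|Z_N\|$.}
Compute $Z_0$ and $T_0$ with $m$ solves.\;
\For{$k=0,\dots,N-1$}{
If $Z_k\ne0$, run Algorithm~\ref{alg:walk} on $Z_k$.\;
If it returns $(\lambda,d)$, store $v=X_{Z_k}(\lambda)d$, $Kv$ and $Lv$, and
compute $Z_{k+1}$ by \eqref{eq:step}. Otherwise set $Z_{k+1}=Z_k$.\;}
Let $V$ be an orthonormal basis for the real and imaginary parts of all $v$.\;
Construct the ROM from $U_V$ in \eqref{eq:rom} by Lemma~\ref{lem:back}.\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a regular pH-DAE with $m$ ports and any $s_0>0$. Let $r\ge1$,
$0<\varepsilon\le1$ and $0<\delta\le\sqrt m$, and assume $e_r(T)\le\delta$. Put
\begin{equation}\label{eq:param}
N=\Bigl\lceil7000\,r\Bigl(\frac1\varepsilon
+\log\frac m{\varepsilon\delta^2}\Bigr)\Bigr\rceil,\qquad
\ell=\Bigl\lceil50\log\frac{10^7rm^2}{\varepsilon^2\delta^4}\Bigr\rceil .
\end{equation}
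In exact arithmetic, Algorithm~\ref{alg:main} uses at most $m+N(\ell+3)$ solves
and returns a real, regular pH-DAE of order at most $2N$ that interpolates $H$
tangentially at the selected shifts. For every outcome,
\[
\nm{S-S_V}\le\nm{T-T_V}\le2\|Z_N\|,
\]
and the residual satisfies
\[
\Ex\|Z_N\|^2\le(1+\varepsilon)\,\delta^2 .
\]
\end{theorem}

\begin{proof}
The stored vectors determine $KV$ and $LV$, so the ROM needs no further solves.
By Lemmas~\ref{lem:back} and~\ref{lem:rom}, only the last inequality remains to
be shown.

Let $a_k=\|Z_k\|^2$, and let $g_k$ be the conditional expectation of
$a_k-a_{k+1}$ given $Z_k$. Lemmas~\ref{lem:gain} and~\ref{lem:compare} and the
choice of $\ell$ give
\begin{equation}\label{eq:key}
\Delta_r(Z_k)^2\le6348\,r\,a_kg_k+\varepsilon^2\delta^4/40 .
\end{equation}
By \eqref{eq:inv}, $\Delta_r(Z_k)\ge a_k-\delta^2$. Hence
\[
6348\,r\,g_k\ge f(a_k)-\varepsilon^2\delta^2/40,\qquad
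f(a):=(a-\delta^2)_+^2/a,\quad f(0):=0 .
\]
For $a_k>\delta^2$ this follows from \eqref{eq:key}, and otherwise from
$g_k\ge0$.

The sequence $u_k=\Ex a_k-\delta^2$ is nonincreasing. Suppose that
$u_N>\varepsilon\delta^2$. Then
$u_k^2/(u_k+\delta^2)\ge\varepsilon^2\delta^2/2$ for all $k\le N$. Since $f$ is
convex, Jensen's inequality gives
\[
u_k-u_{k+1}\ge\frac{19}{20}\cdot\frac{u_k^2}{6348\,r\,(u_k+\delta^2)}
\ge\frac{u_k^2}{7000\,r\,(u_k+\delta^2)}\qquad(k<N).
\]
The function $\psi(u)=\log u-\delta^2/u$ is concave, with
$\psi'(u)=(u+\delta^2)/u^2$. Thus $\psi(u_k)-\psi(u_{k+1})\ge1/(7000r)$.
Summing and using $u_0<m$, we find
\[
\frac N{7000\,r}\le\psi(u_0)-\psi(u_N)
<\log\frac m{\varepsilon\delta^2}+\frac1\varepsilon,
\]
which contradicts \eqref{eq:param}.
\end{proof}

The choice $\varepsilon=1$ gives claim (iii) of Section~\ref{sec:intro}. If
$e_r(T)>0$ and $\delta=e_r(T)$, the root-mean-square error of the pH model is
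within the factor $2\sqrt{1+\varepsilon}$ of the unstructured global optimum of
order $r$.

\subsection{Discussion}

The framework of \cite{ML} extracts the polynomial part of $H$ from a staircase
form and preserves it exactly. Our method does not preserve this part. It
controls the scattering error, for which $s=\infty$ is an ordinary boundary
point. For this reason it needs no rank decision on the large matrices, and the
bounds are uniform under perturbations that change the index.

Earlier selection rules come with guarantees of a different kind. IRKA-PH
\cite{GPBS} and the descent version of IRKA \cite{MBDG} aim at first-order
conditions. Greedy rules \cite{AZ,BCN,DSZ} maximize a residual or an error
indicator over a candidate set. Residual-minimizing ADI shifts \cite{Kur} and
cumulative reduction \cite{PJWL} optimize the effect of the next step locally.
Adaptive Fourier decomposition \cite{ACQS,QW} assumes that the decrease in
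\eqref{eq:step} is maximized globally, and its classical rate is $O(k^{-1/2})$
for functions with a summable kernel expansion. We know of no published
comparison with the best model of order $r$ at a number of solves that is
nearly linear in $r$ and independent of the spectrum.

The closest model for Theorem~\ref{thm:main} is the guarantee for randomly
pivoted Cholesky factorization \cite{CETW}. We took from that work the idea of
sampling from the residual and the form of the final recursion. There, the
sampling weights are the diagonal entries of a matrix. Here, they live on a
continuum, and each evaluation costs a solve. Algorithm~\ref{alg:walk} deals
with this by a walk on spheres \cite{Muller}, conditioned in the sense of Doob
\cite{Doob} by the stored energy $h$.

\section{Prescribed order and the role of the Hamiltonian}\label{sec:ext}

Theorem~\ref{thm:main} allows the ROM a larger order than its competitors, and
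its benchmark includes the resistive ports. We now examine both points, and
then show that the information carried by the Hamiltonian cannot simply be
dropped.

\subsection{Global approximation at order $r$}

Castagnotto and Lohmann \cite{CL} proposed to carry out $\htwo$ optimization on
a surrogate of moderate size and obtained local optimality conditions. Our data
provide a surrogate with a global guarantee, namely $\widehat G:=L\xi$ with
$\xi$ from \eqref{eq:cum}. Its columns lie in the span of the $Lv_i$, and its
rows lie in the span of the $d_i^*$. The size of its approximation problem is
therefore independent of $n$.

\begin{theorem}\label{thm:order}
Under the assumptions of Theorem~\ref{thm:main}, draw $k$ uniformly from
$\{N,\dots,2N-1\}$ and form $\widehat G$ after $k$ iterations of
Algorithm~\ref{alg:main}. There is a random variable $\rho\ge0$ with
$\Ex\rho\le3\varepsilon^{1/4}\delta$ such that, simultaneously for all
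$F_1,F_2\in\cR_r$,
\[
\nm{G_{Z_0}-F_1}\le\nm{G_{Z_0}-F_2}
+\bigl(\nm{\widehat G-F_1}-\nm{\widehat G-F_2}\bigr)_++\rho .
\]
For every $F_1\in\cR_r$ with real coefficients, at most $r$ further solves
yield a real, regular pH-DAE of order at most $r$ with
$\nm{T-T_V}\le2\nm{G_{Z_0}-F_1}$.
\end{theorem}

\begin{proof}
Write $G_{Z_0}=\widehat G+G_{Z_k}\beta$ and $\Delta=\Delta_r(Z_k)$. Let $\cT$
be the adjoint of multiplication by $\beta$. By Lemma~\ref{lem:defl}, it
preserves $\cR_r$ and maps $G_{Z_0}$ to $G_{Z_k}$, so that $\cT\widehat G=0$.
For $F\in\cR_r$ and $t=\nm{\widehat G-F}$, we thus have $\nm{\cT F}\le t$ and
\[
|\langle\widehat G-F,G_{Z_k}\beta\rangle|=|\langle\cT F,G_{Z_k}\rangle|
\le t\sqrt\Delta .
\]
With $\chi(t)=(t^2+a_k-\Delta)^{1/2}$, expanding the squared norm gives
\[
\chi(t-\sqrt\Delta)\le\nm{G_{Z_0}-F}\le\chi(t+\sqrt\Delta).
\]
Since $a_k\ge\Delta$, the function $\chi$ is $1$-Lipschitz on $\R$ and
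increasing on $[0,\infty)$. This proves the asserted inequality with
$\rho=2\sqrt\Delta$.

Averaging also over $k$, Theorem~\ref{thm:main} gives $\Ex a_k\le2\delta^2$ and
$\Ex g_k\le\Ex a_N/N\le2\varepsilon\delta^2/(7000r)$. By \eqref{eq:key} and the
Cauchy--Schwarz inequality,
\[
\Ex\Delta\le(6348\,r\,\Ex a_k\,\Ex g_k)^{1/2}
+\frac{\varepsilon\delta^2}{\sqrt{40}}\le\frac94\,\varepsilon^{1/2}\delta^2 .
\]
Hence $\Ex\rho\le3\varepsilon^{1/4}\delta$.

For the last claim, take a real minimal realization
$F_1=C'(I-\zeta\tilde A)^{-1}\tilde B$ with
$\tilde A\tilde A^\T+\tilde B\tilde B^\T=I$. Complete $[\tilde A\ \ \tilde B]$
to an orthogonal matrix and apply Lemma~\ref{lem:defl} to $Z_0$. After a Schur
decomposition of $\tilde A$, the real matrix $\tilde V$ costs at most $r$
solves. The corresponding contraction $\cT$ annihilates $F_1$, so
$\|Z'\|\le\nm{G_{Z_0}-F_1}$. Now apply Lemma~\ref{lem:rom} with an orthonormal
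basis $V$ of the range of $\tilde V$.
\end{proof}

In particular, let $\delta=e_r(T)>0$, and let $F_1$ minimize
$\nm{\widehat G-F}$ over $\cR_r$. Then $T_0+\zeta F_1$ has degree at most $r$
and expected error at most $(1+3\varepsilon^{1/4})e_r(T)$. Minimizing over real
$F$ instead gives a pH-DAE of order at most $r$ whose expected error is within
the factor $2+6\varepsilon^{1/4}$ of that of the best real model.

\subsection{Suitable Hamiltonians}

Clearly $e_r(S)\le e_r(T)$. A converse holds if a fixed fraction of the energy
of every reachable state leaves through the terminated external ports.

\begin{proposition}\label{prop:ports}
If $\|z\|\le\mu\nm{L_1X_z}$ for all $z\in\cX$, then $e_r(T)\le\mu\,e_r(S)$.
\end{proposition}

\begin{proof}
Let $F\in\cR_r$ be of size $m\times m$. As in the preceding proof, complete an
input-normal realization of $F$ to a unitary matrix and apply
Lemma~\ref{lem:defl} to $Z_0$. Then
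\[
e_r(T)\le\nm{G_{Z'}\beta}=\|Z'\|\le\mu\nm{L_1X_{Z'}}
\le\mu\nm{L_1X_{Z_0}-F}.
\]
Take the infimum over $F$.
\end{proof}

For lossless systems, $W=0$ and $\mu=1$. Suppose instead that
$\gamma=\|S\|_{\mathcal H_\infty}<1$ and that the Hamiltonian is the available
storage \cite{Willems}, in the sense that
\[
\|z\|^2=\sup_{f\in\htwo}\bigl(\nm{L_1X_z+Sf}^2-\nm f^2\bigr)\qquad(z\in\cX).
\]
The supremum is at most $\nm{L_1X_z}^2/(1-\gamma^2)$, so
$\mu=(1-\gamma^2)^{-1/2}$ is admissible. In both cases,
Theorem~\ref{thm:main} compares the ROM with the best approximation of $S$
alone. The available storage is the Hamiltonian recommended in \cite{BU} and
\cite[Section~4.4]{ML}. The cost of computing it is not part of our count.

\subsection{Methods that use only the transfer function}

Consider the following task for one-ports: given $\delta$ and the promise
$e_2(T)\le\delta$, return a function within $4\delta$ of $S$. Call a method
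\emph{certified} if, under this promise, every answer that it returns is
correct, whatever its random choices.

Repeating Algorithm~\ref{alg:main} with $r=2$ and $\varepsilon=1$ until
$\|Z_N\|\le2\delta$ is a certified method. By Markov's inequality, each run
succeeds with probability at least $1/2$. The expected number of solves is
therefore $O(\log^2(2/\delta))$. Without access to the states, certification is
exponentially more expensive.

\begin{proposition}\label{prop:lower}
Let $0<\delta\le1/12$. A certified method that sees only values of $H$ at
adaptively chosen points of the open right half-plane needs more than
$10^{-4}\delta^{-2}$ values when $H\equiv1$.
\end{proposition}

\begin{proof}
A unit resistor has $H\equiv1$, $S\equiv0$ and constant $T$, so it satisfies
the promise. Suppose that a run stops after $k\le10^{-4}\delta^{-2}$ values.
Let $b$ be a real Blaschke product of degree at most $2k$ that vanishes at the
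sampled points, and put $t=129\delta^2<1$.

For a Blaschke factor $b_a$ with zero $a$, the mean of
$1-|b_a(\lambda)|^2=w(a)w(\lambda)/|1-\bar a\lambda|^2$ over the circle
$w(\lambda)=t$ is at most $t$. Hence some $\lambda$ on this circle satisfies
$1-|b(\lambda)|^2\le2kt$. Put
\[
\varphi(\zeta)=\frac t4\Bigl(\frac1{1-\bar\lambda\zeta}
+\frac1{1-\lambda\zeta}\Bigr).
\]
Then $|\varphi|<1$ on the closed disc, and $\nm\varphi^2\ge t/8>16\delta^2$.
By the Fej\'er--Riesz theorem, there is a real rational function $\vartheta$
with $|\varphi|^2+|\vartheta|^2=1$ on the unit circle, denominator
$(1-\bar\lambda\zeta)(1-\lambda\zeta)$ and numerator of degree at most two.

Each of the inner columns $T_\pm=(\pm b\varphi,\vartheta)^\T$ has a real
realization matrix with orthonormal columns. Delete its last row, call the
result $U$, and apply Lemma~\ref{lem:back}. By Lemma~\ref{lem:cayley}(i), the
resistive rows of the resulting pH-DAE have the Gram matrix $I-U^\T U$, as does
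the deleted row. Its extended scattering matrix is therefore $T_\pm$, up to a
constant isometry in the second component.

Replace $b$ by $b(\lambda)$ in the first term of $b\varphi$ and by
$b(\bar\lambda)$ in the second. This turns $T_\pm$ into a function of degree at
most two. Since
$\nm{(b-b(\lambda))/(1-\bar\lambda\zeta)}^2=(1-|b(\lambda)|^2)/t\le2k$, we get
\[
e_2(T_\pm)\le\tfrac t2\sqrt{2k}\le\delta .
\]
Both systems thus satisfy the promise and reproduce all sampled values. Their
scattering functions are more than $8\delta$ apart, so the answer of the run is
wrong for one of them.
\end{proof}

\section{Conclusion}\label{sec:concl}

The Hamiltonian of a pH-DAE can be used to locate good interpolation data. For
the extended scattering matrix in a low-pass weighted $\htwo$ norm, this gives
pH models of order $O(r\log(2m/\delta))$ with root-mean-square error at most
$3\delta$ whenever some stable model of order $r$ has error $\delta\le1$.
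Beyond $m$ initial solves, the number of solves is linear in $r$ up to two
logarithms, and it does not depend on the dimension, index or spectrum.

The analysis assumes exact arithmetic, and each trial uses a new shift. The
constants in \eqref{eq:param} are large and have not been optimized, although
the computable bound $2\|Z_k\|$ allows the iteration to stop as soon as a
tolerance is met. We report no numerical experiments. The small problem in
Theorem~\ref{thm:order} remains nonconvex, and near-optimality for the external
ports alone has been shown only under the assumption of
Proposition~\ref{prop:ports}.

\end{document}
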